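\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\LTB}{\mathcal{L}_{\mathrm{TB}}}
\newcommand{\LDB}{\mathcal{L}_{\mathrm{DB}}}
\newcommand{\LGO}{\tilde{\mathcal{L}}_{\mathrm{GO}}}

\begin{document}

\title{A Short Proof of the Co-Regularization Theorem for Transferability and Discriminability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In unsupervised domain adaptation, a representation should align the domains and separate the classes. Luo, Ren, Xu and Liu measure these two abilities by nuclear norms. Their co-regularization theorem gives the minimum of a weighted combination of the two measures, with a change of regime at the weight $1+\sqrt2$. We give a short, self-contained proof. It rests on one elementary fact: the nuclear norm is at most the sum of the lengths of the columns, and likewise of the rows. This fact reduces the theorem to a chain of three linear inequalities, valid in all regimes, in which the threshold is the zero of one coefficient. The same chain determines all equality cases. In particular, it shows that the published equality condition for the balance regime needs a normalization, which we supply and prove to be necessary.
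\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{U}{nsupervised} domain adaptation (UDA) trains a classifier on a labeled source domain for use on an unlabeled target domain. The learned features need \textit{transferability}, so that a class looks the same in both domains, and \textit{discriminability}, so that different classes can be told apart. Experiments of Chen et al.~\cite{chen} suggest that the first is often gained at the expense of the second.

Luo et al.~\cite{goal} study this tension geometrically. They attach a nuclear norm objective to each ability and combine the two with a relative weight $\lambda$. Their main result, the \textit{co-regularization} theorem \cite[Theorem~3]{goal}, gives the sharp lower bound of the combination for every $\lambda$. Below $1+\sqrt2$, the optimum is compatible with orthogonal classes and matching domains. Above it, orthogonality is lost.

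We consider two questions. \textbf{1)} How little matrix analysis does this theorem need? \textbf{2)} Exactly which features attain its bounds? Our contributions are the following.

\begin{itemize}
\item All bounds of the theorem are proved under the original hypotheses. The only tools are the singular value decomposition (SVD) and the Cauchy--Schwarz inequality for real numbers. One computation covers all regimes, with no optimization over the norms of individual classes.
\item The equality cases are read off from that computation as necessary and sufficient conditions. One equality clause of \cite{goal} is false if taken literally as a sufficient condition. We give a counterexample and prove the clause with the missing normalization.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:theory} states and explains the results, and Section~\ref{sec:conclusion} concludes. The Appendix contains the complete proof.

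\section{Related Works}\label{sec:related}

We recall the known inequalities for concatenated matrices, and then their use in UDA.

\textbf{Nuclear Norms of Concatenations.}
Qiu and Sapiro~\cite{qiu} derive $\|[\bA,\bB]\|_*\le\|\bA\|_*+\|\bB\|_*$ from a factorization formula for the nuclear norm, and show that orthogonal column spaces give equality; see also Recht et al.~\cite{recht}. Lezama et al.~\cite{ole} turn the gap in this inequality into a loss for deep networks. Zhu et al.~\cite{zhu} prove that orthogonality is also necessary for equality.

In the other direction, Bhatia and Kittaneh~\cite{bk} compare the Schatten norms of a matrix and of its blocks $\bA_j$. For the nuclear norm their result gives $\sum_j\|\bA_j\|_*^2\le\|\bA\|_*^2$. Li~\cite{li} proves such a bound for partitioned tensors, and Bourin and Lee~\cite{bl} obtain operator versions.

\textbf{Co-regularization.}
The threshold $1+\sqrt2$ appears in a preprint of Luo, Ren and Chen~\cite{get} and then in \cite{goal}. Both papers prepare for it with the theorem of Qiu and Sapiro and with a separate transferability theorem for two blocks. The latter is proved in \cite{get} by citing Li's tensor inequality, showing that $x+y-\sqrt{x^2+y^2}$ is monotone, and computing an equality case by SVD. The proof of the co-regularization theorem itself is deferred in \cite{goal} to supplementary material, which we were unable to consult. We can therefore compare only with the arguments just described, and some of our scalar steps may also occur in that supplement.

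\textbf{Present Approach.}
Our proof uses no imported partition theorem, factorization formula or auxiliary nonlinear function. The two-block theorem is no longer a preliminary step, since it is the case of one class. We claim no novelty for the statements of our two lemmas. Lemma~\ref{lem:length} is classical; see \cite[Corollary~5.5]{bl} for an operator form. Lemma~\ref{lem:concat}(i) is the result of \cite{qiu,zhu}. The inequality in Lemma~\ref{lem:concat}(ii) follows from \cite{bk}, and together with its equality case it expresses the well-known strict concavity of $\bQ\mapsto\tr\bQ^{1/2}$. The simplification is to get both parts, with their equality cases, from Lemma~\ref{lem:length}, and then to argue linearly with three numbers.

\section{Theoretical Analysis}\label{sec:theory}

There are $k$ classes, and features lie in $\mathbb{R}^d$. The columns of $\bZ_i^s\in\mathbb{R}^{d\times n_i^s}$ and $\bZ_i^t\in\mathbb{R}^{d\times n_i^t}$ are the source and target features of class $i$. Put $\bZ_i=[\bZ_i^s,\bZ_i^t]$ and $\bZ^s=[\bZ_1^s,\ldots,\bZ_k^s]$, and define $\bZ^t$ likewise. The matrix $\bZ=[\bZ_1,\ldots,\bZ_k]$ equals $[\bZ^s,\bZ^t]$ up to the order of its columns, which plays no role.

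We write $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_\sigma$ for the spectral norm, and $G(\bA)=\bA\bA^\top$. The matrix $G(\bA)$ has the same column space as $\bA$ and is additive over blocks of columns. Moreover, $\|\bA\|_*=\tr G(\bA)^{1/2}$, and $\|\bA\|_\sigma\le\alpha$ means $G(\bA)\preceq\alpha^2\bI$. \textbf{\textit{Every result below is proved in the Appendix.}}

\subsection{Geometric Setting and Definitions}

As in \cite{goal}, $\cU(\bA)\sim\cU(\bB)$ means that the column spaces of $\bA$ and $\bB$ coincide, and $\cU(\bA)\perp\cU(\bB)$ means that they are orthogonal. Fix $\alpha>0$. The features are subject to the constraint
\begin{equation}\label{eq:ball}
\|\bZ^s\|_\sigma\le\alpha,\qquad \|\bZ^t\|_\sigma\le\alpha .
\end{equation}

\begin{definition}
Features satisfying Eq.~\eqref{eq:ball} have:\\
\textbf{(i)} \textbf{domain equivalence} if $\cU(\bZ_i^s)\sim\cU(\bZ_i^t)$ for all $i$;\\
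\textbf{(ii)} \textbf{class orthogonality} if $\cU(\bZ_i)\perp\cU(\bZ_j)$ for all $i\ne j$;\\
\textbf{(iii)} \textbf{full scale} if $\|\bZ^s\|_*=\|\bZ^t\|_*=\alpha d$.
\end{definition}

The first two properties are the maximum transferability and maximum discriminability of \cite{goal}. Each norm in the third is a sum of $d$ numbers in $[0,\alpha]$, so full scale is equivalent to
\begin{equation}\label{eq:full}
G(\bZ^s)=G(\bZ^t)=\alpha^2\bI .
\end{equation}
The objectives of \cite{goal} are
\begin{align*}
\LTB&=\sum_{i=1}^k\big(\|\bZ_i^s\|_*+\|\bZ_i^t\|_*-\|\bZ_i\|_*\big),\\
\LDB&=\sum_{i=1}^k\|\bZ_i\|_*-\|\bZ\|_*,\\
\LGO&=\LDB-\lambda\LTB,\qquad \lambda\ge0 .
\end{align*}

\subsection{Motivation: Row and Column Lengths}

Euclidean lengths behave simply under concatenation: columns keep their lengths, and the squared lengths of rows add up. The following fact transfers both observations to the nuclear norm.

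\begin{lemma}\label{lem:length}
The nuclear norm of a matrix is at most the sum of the lengths of its columns, with equality if and only if the columns are pairwise orthogonal. The same holds for rows.
\end{lemma}

\subsection{Principles for Concatenated Matrices}

Applying Lemma~\ref{lem:length} once to columns and once to rows bounds a sum of block norms on both sides.

\begin{lemma}\label{lem:concat}
Let $\bA=[\bA_1,\ldots,\bA_m]$. Then\\
\textbf{(i)} $\|\bA\|_*\le\sum_j\|\bA_j\|_*$, with equality if and only if the column spaces of the blocks are pairwise orthogonal;\\
\textbf{(ii)} $\sum_j\|\bA_j\|_*\le\sqrt m\,\|\bA\|_*$, with equality if and only if $G(\bA_1)=\cdots=G(\bA_m)$.
\end{lemma}

The two extremes correspond to the two abilities. Discriminability pushes the $k$ classes toward equality in (i). Transferability pushes the two domains of each class toward equality in (ii).

\subsection{Co-Regularization of Geometric Properties}

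We now state \cite[Theorem~3]{goal}, with exact equality conditions.

\begin{theorem}\label{thm:main}
Let the features satisfy Eq.~\eqref{eq:ball}.\\
\textbf{(i)} \emph{(Discriminability)} For $\lambda=0$, we have $\LGO=\LDB\ge0$.\\
\textbf{(ii)} \emph{(Transferability)} For $1+\sqrt2<\lambda<\infty$,
\[
\LGO\ge\Big[\big((\sqrt2-2)\lambda+\sqrt2\big)\sqrt k-\sqrt2\Big]\alpha d .
\]
Equality holds if and only if $\|\bZ_i^s\|_*=\|\bZ_i^t\|_*=\alpha d/\sqrt k$ for all $i$. In that case every $\bZ_i^s$ and $\bZ_i^t$ has column space $\mathbb{R}^d$, so domain equivalence holds and no two classes are orthogonal. The same conclusions hold for $\lambda=\infty$, where the bound, divided by $\lambda$, reads $-\LTB\ge(\sqrt2-2)\sqrt k\,\alpha d$.\\
\textbf{(iii)} \emph{(Balance)} For $0<\lambda\le1+\sqrt2$,
\[
\LGO\ge(\sqrt2-2)\alpha\lambda d .
\]
Equality holds if the features have class orthogonality, domain equivalence and full scale. Conversely, equality forces domain equivalence and full scale, and for $\lambda<1+\sqrt2$ it also forces class orthogonality.
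\end{theorem}

The threshold has a direct explanation. Let $S=\sum_i\|\bZ_i\|_*$ and hold $\|\bZ\|_*$ fixed. Each unit of $S$ costs $1$ in $\LDB$. With perfectly aligned domains, it earns $(\sqrt2-1)\lambda$ in $\lambda\LTB$. Cost and gain agree at $\lambda=1+\sqrt2$. On either side, $S$ moves to one of the two extremes of Lemma~\ref{lem:concat}. Taking $k=1$ and $\lambda=\infty$ recovers the two-block result \cite[Theorem~1]{goal}.

\textbf{The Published Statement.}
The hypotheses and bounds above are those of \cite{goal}. At $\lambda=\infty$, that paper writes the objective as $\lambda\LTB$; we have restored the minus sign that the definition requires. The one substantive change is the full scale condition in (iii), which \cite{goal} does not list.

\begin{remark}
Class orthogonality and domain equivalence alone do not give equality in (iii). Take $d=k=2$, $\bZ_1^s=\bZ_1^t=\alpha\be_1$ and $\bZ_2^s=\bZ_2^t=\frac{\alpha}{2}\be_2$, where $\be_j$ is the $j$-th coordinate vector; zero columns may be appended. Both properties and Eq.~\eqref{eq:ball} hold. However, $\LGO=\frac32(\sqrt2-2)\alpha\lambda$, which exceeds the bound $2(\sqrt2-2)\alpha\lambda$.
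\end{remark}

Since equality forces full scale, this is the weakest addition that makes the clause true. If the clause is instead read as a necessary condition, Theorem~\ref{thm:main}(iii) proves it for $\lambda<1+\sqrt2$. The next result shows that this reading fails at the endpoint when $k\ge2$.

\textbf{Optimal Features.}
When each block has at least $d$ samples, as in the low-dimensional setting of \cite{goal}, all bounds are attained.

\begin{corollary}\label{cor:min}
Let $0<\lambda<\infty$ and $n_i^s,n_i^t\ge d$ for all $i$. The minimizers of $\LGO$ under Eq.~\eqref{eq:ball} attain the bound of Theorem~\ref{thm:main}. They are exactly the features with
\begin{equation}\label{eq:Q}
G(\bZ_i^s)=G(\bZ_i^t)=\alpha^2\bQ_i,\qquad \sum_{i=1}^k\bQ_i=\bI,
\end{equation}
where the $\bQ_i$ are:\\
\textbf{(i)} orthogonal projectors onto pairwise orthogonal subspaces, if $\lambda<1+\sqrt2$;\\
\textbf{(ii)} arbitrary positive semidefinite matrices, if $\lambda=1+\sqrt2$;\\
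\textbf{(iii)} all equal to $\bI/k$, if $\lambda>1+\sqrt2$.
\end{corollary}

Thus every minimizer has both geometric properties when $0<\lambda<1+\sqrt2$. Some projectors may be zero, so $\LGO$ alone does not prevent individual classes from collapsing to the origin.

\section{Conclusion}\label{sec:conclusion}

The co-regularization theorem follows from comparing the nuclear norm with row and column lengths. After this comparison the problem is linear, and the sign of one coefficient decides the geometry of the optimum. Like the original theorem, the result concerns feature matrices. Whether a given class of networks can reach the minimizers is a separate question.

\appendix[Proofs of the Theoretical Results]

\begin{proof}[Proof of Lemma~\ref{lem:length}]
For a matrix $\bA$, let $\bP=(\bA^\top\bA)^{1/2}$. Then
\[
\|\bA\|_*=\sum_j\bP_{jj}\le\sum_j\|\bP\be_j\|_2=\sum_j\|\bA\be_j\|_2 .
\]
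Since $\bP_{jj}\ge0$, equality holds exactly when $\bP$ is diagonal, that is, when $\bA^\top\bA$ is diagonal. For rows, transpose.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concat}]
\textbf{(i)} By the SVD, we may multiply each block on the right by an orthogonal matrix so that its columns become orthogonal. This changes none of the nuclear norms or column spaces. Now $\sum_j\|\bA_j\|_*$ is the sum of the column lengths of $\bA$, and the claim is Lemma~\ref{lem:length}.

\textbf{(ii)} By the SVD, we may multiply $\bA$ on the left by an orthogonal matrix so that its rows become orthogonal. This changes neither the nuclear norms nor whether the $G(\bA_j)$ are equal. Let $a_{rj}$ be the length of row $r$ of $\bA_j$. By Lemma~\ref{lem:length} and Cauchy--Schwarz,
\begin{align*}
\sum_j\|\bA_j\|_*&\le\sum_r\sum_j a_{rj}\\
&\le\sqrt m\sum_r\Big(\sum_j a_{rj}^2\Big)^{1/2}=\sqrt m\,\|\bA\|_* .
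\end{align*}
The first step is tight exactly when all $G(\bA_j)$ are diagonal, and the second exactly when their diagonals agree. So equality makes them equal. Conversely, if they are equal, each is the diagonal matrix $G(\bA)/m$, and both steps are tight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $N=\|\bZ\|_*$ and
\[
S=\sum_i\|\bZ_i\|_*,\qquad T=\sum_i\big(\|\bZ_i^s\|_*+\|\bZ_i^t\|_*\big),
\]
so that $\LDB=S-N$ and $\LTB=T-S$. We have four inequalities, each listed with its exact equality condition:
\begin{align}
T&\le\sqrt2\,S, && G(\bZ_i^s)=G(\bZ_i^t)\text{ for all }i;\tag{A}\\
N&\le S, && \text{class orthogonality};\tag{B}\\
S&\le\sqrt k\,N, && G(\bZ_1)=\cdots=G(\bZ_k);\tag{C}\\
N&\le\sqrt2\,\alpha d, && \text{full scale}.\tag{D}
\end{align}
Here (A) is Lemma~\ref{lem:concat}(ii) for $[\bZ_i^s,\bZ_i^t]$, summed over $i$, while (B) and (C) are Lemma~\ref{lem:concat} for $[\bZ_1,\ldots,\bZ_k]$. Inequality (D) follows from $G(\bZ)=G(\bZ^s)+G(\bZ^t)\preceq2\alpha^2\bI$. It is tight exactly when $G(\bZ)=2\alpha^2\bI$, which under Eq.~\eqref{eq:ball} is Eq.~\eqref{eq:full}.

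\textbf{The bounds.} Part (i) is (B). For $0<\lambda<\infty$, let
\[
c=1-(\sqrt2-1)\lambda,\qquad
\kappa=\begin{cases}1,&c\ge0,\\ \sqrt k,&c<0.\end{cases}
\]
Then $c\kappa<1$, and $c\ge0$ exactly when $\lambda\le1+\sqrt2$. Apply (A), then (B) or (C) according to the sign of $c$, and then (D):
\begin{equation}\label{eq:chain}
\begin{split}
\LGO&=(1+\lambda)S-\lambda T-N\\
&\ge cS-N\ \ge\ (c\kappa-1)N\ \ge\ (c\kappa-1)\sqrt2\,\alpha d .
\end{split}
\end{equation}
As $\sqrt2\,c=(\sqrt2-2)\lambda+\sqrt2$, this is the bound in (ii) when $c<0$ and the bound in (iii) when $c\ge0$. For $\lambda=\infty$, the same steps (A), (C), (D) give
\[
\LTB\le(\sqrt2-1)S\le(\sqrt2-1)\sqrt k\,N\le(2-\sqrt2)\sqrt k\,\alpha d .
\]

\textbf{Equality in (ii).} Equality holds exactly when (A), (C) and (D) are tight, that is, when $G(\bZ_i^s)=G(\bZ_i^t)=\alpha^2\bI/k$ for all $i$. Each of these blocks then has nuclear norm $\alpha d/\sqrt k$ and column space $\mathbb{R}^d$. Conversely, if the blocks have these norms, then
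\[
2\sqrt k\,\alpha d=T\le\sqrt2\,S\le\sqrt{2k}\,N\le2\sqrt k\,\alpha d ,
\]
so (A), (C) and (D) are tight.

\textbf{Equality in (iii).} Equality in Eq.~\eqref{eq:chain} holds exactly when (A), (D) and, if $c>0$, also (B) are tight. Tightness of (A) implies domain equivalence, so the stated conditions are necessary. Conversely, class orthogonality and full scale make (B) and (D) tight. Let $\bP_i$ be the orthogonal projector onto the column space of $\bZ_i$. It fixes the features of class $i$ and annihilates all others. Multiplying Eq.~\eqref{eq:full} on the left by $\bP_i$ therefore gives
\begin{equation}\label{eq:proj}
G(\bZ_i^s)=G(\bZ_i^t)=\alpha^2\bP_i ,
\end{equation}
so (A) is tight as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
Eq.~\eqref{eq:Q} says precisely that (A) and (D) are tight. Given this, (C) is tight exactly when all $\bQ_i=\bI/k$. By Eq.~\eqref{eq:proj}, (B) is tight exactly when the $\bQ_i$ are as in (i). The listed features are thus the equality cases of Eq.~\eqref{eq:chain}. They exist: for any listed family $(\bQ_i)$, take $\bZ_i^s$ and $\bZ_i^t$ to be $\alpha\bQ_i^{1/2}$ padded with zero columns. Eq.~\eqref{eq:ball} holds because $\sum_i\bQ_i=\bI$.
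\end{proof}

\end{document}
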